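\documentclass[12pt,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{Pr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\fold}{\mathsf{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Bayesian Risk-averse MPC with a Fixed Number of Equally Weighted Particles: Limits on Consistency and Mean Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bayesian risk-averse model predictive control (MPC) is implemented by replacing the posterior with a fixed number of particles, which are jittered, reweighted and resampled to equal weights at every step. We determine what this estimator can achieve when the parameter lies in a box, the jitter is Gaussian with a deterministic schedule $\sigma_k$, and the likelihood is regular, as it is for Gaussian models with bounded sensitivity. First, for every unbiased resampling rule, schedule and feedback law, the error after $n$ steps is at least of order $n^{-1/4}$, in contrast with the usual Bayesian rate $n^{-1/2}$. Second, this limit is sharp. Under uniform excitation and a unimodality condition, systematic or stratified resampling attains it with any number of particles from two upward, and a nonincreasing schedule is consistent if and only if $\sigma_k\to0$ and $\sum_k\sigma_k^{4/3}=\infty$. Third, under uniform excitation and any schedule decreasing to zero, the particle credible sets miss the true parameter with probability tending to one. Finally, if the controller is destabilizing in the mean for some ball of wrong parameters, then consistency forces the expected norm of the state to grow exponentially. In that case consistency and risk-averse asymptotic stability exclude each other for every fixed number of particles.
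\end{abstract}

\section{Introduction}

Learning-based MPC updates its prediction model during operation, so its guarantees depend on the estimator as much as on the optimizer. Li, Lin, Zhou and Zhang \cite{LLZZ} proposed to plan against the worst parameter in a Bayesian credible set. They gave conditions for consistency of the posterior under feedback, introduced risk-averse asymptotic stability (RAAS), and used consistency to argue for closed-loop stability.

Their controller never sees the posterior itself. To keep the cost per step constant, \cite[Algorithm 1]{LLZZ} stores a fixed number of particles, perturbs them by a small noise, weights them by the newest transition, and resamples them to equal weights. The analysis takes the approximation to be accurate and leaves open how many particles are needed. However, consistency and stability concern infinite time with the number of particles held fixed. We ask which guarantees survive in that regime.

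The estimator goes back to \cite{GSS,Kitagawa,LiuWest}, and most of its theory takes a different limit. Crisan and M\'iguez \cite{CrisanMiguez} let the number of particles grow. Gerber and Douc \cite{GerberDouc} and Chen, Gerber, Andrieu and Douc \cite{CGAD} prove consistency of the ideal filter with vanishing jitter. The particle bounds in \cite{CGAD} contain constants whose growth in time is not controlled, and \cite{GerberDouc} singles out the long-run analysis at fixed particle number as a difficult task. Carmier, Kyrgyzov and Courn\`ede \cite{CKC} show that the frequency of resampling affects the accuracy of regularized filters. Gerber and Heine \cite{GerberHeine} obtain a nearly optimal rate at bounded cost for independent data, but their method carries weights over longer and longer blocks. At fixed particle number, Chopin, Singh, Soto and Vihola \cite{CSSV} compare resampling rules for nearly equal weights and derive continuous-time limits on finite horizons. None of these works gives a limit on learning that holds for all resampling rules, or treats the closed loop.

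The obstruction is that offspring counts are integers. The following heuristic explains the exponents. In a cloud of width $D$ the weights differ by about $D$, so an unbiased rule must delete a whole particle with probability about $D$. This removes variance at rate $D^3$, whereas Bayes' rule removes it at rate $D^4$. Jitter of size $\sigma$ therefore sustains a width of only $D\approx\sigma^{2/3}$. At distance $e$ from the truth, the cloud drifts by $D^2e$ per step and diffuses with variance $D^3$, so $e^2\approx D$. Moving at all within $n$ steps requires $nD^2\gtrsim1$, and hence $e\gtrsim n^{-1/4}$. The power $2/3$ is familiar from mutation--selection models in population genetics \cite{TLK}. Our proof rests on a potential that charges every Bayesian movement of the cloud to the diversity supplied by the jitter.

We obtain three groups of results. All concern a fixed number of particles on a box, a deterministic Gaussian jitter schedule and a regular likelihood.
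\begin{itemize}
\item[(i)] \textit{A universal limit on learning}: No unbiased rule, schedule or feedback law gives a rate faster than $n^{-1/4}$. No assumption on excitation, mixing or the shape of the likelihood surface is used.
\item[(ii)] \textit{Sharpness and an exact consistency criterion}: Under uniform excitation and unimodality, the usual low-variance rules attain this rate, and we characterize their consistent nonincreasing schedules.
\item[(iii)] \textit{Consequences for risk-averse MPC}: Under uniform excitation and jitter decreasing to zero, the coverage of particle credible sets tends to zero. If some ball of wrong parameters is destabilizing, consistency rules out mean stability, although almost sure convergence of the state remains possible.
\end{itemize}

Sections \ref{sec:background} and \ref{sec:problem} fix the setting. Section \ref{sec:learning} treats learning, and Section \ref{sec:mpc} treats ambiguity sets and stability. Section \ref{sec:example} compares the exact and particle controllers on one plant, and Section \ref{sec:conclusion} lists open questions. The appendices contain the proofs of the theorems.

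\section{Background}\label{sec:background}

\subsection{Resampling}

Given weights $w^1,\dots,w^N$ summing to one, a \textit{resampling rule} draws nonnegative integers $\nu^1,\dots,\nu^N$ summing to $N$, and keeps $\nu^j$ copies of particle $j$. The rule may depend on the particle positions and on the whole past. When all $\nu^j=1$, the particles keep their labels.

\begin{definition}[Unbiased and Lazy Rules]
A rule is \textbf{unbiased} if $\E[\nu^j]=Nw^j$ for all $j$, conditionally on everything that precedes the draw. It is \textbf{lazy} if, in addition, for some constant $C$ and under the same conditioning,
\[
\Prob\big(\nu\ne(1,\dots,1)\big)\le C\sum_j|w^j-1/N|.
\]
\end{definition}

Multinomial, residual, stratified and systematic resampling are unbiased. The last two are also lazy. They select offspring $i$ by inverting the cumulative weights at a uniform point of $((i-1)/N,i/N]$, so this offspring differs from particle $i$ with probability at most $N\sum_j|w^j-1/N|$. Laziness is the boundedness part of \cite[Assumption 2]{CSSV}.

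\subsection{Risk-averse and Mean Stability}

RAAS \cite{LLZZ} requires the nested worst-case expectation of $|x_n|$ over an ambiguity set to be at most $\beta(|x_0|,n)$, with $\beta$ of class $\mathcal{KL}$. We always understand this set to contain the true model. The nested risk then dominates the true expectation, so RAAS implies \textit{mean stability}, that is, $\E|x_n|\le\beta(|x_0|,n)$.

\section{Problem Formulation}\label{sec:problem}

Let $\theta^*\in\Theta=[0,1]^d$ be the unknown parameter. The plant starts from a deterministic state $x_0$ and evolves as
\[
x_k=f(x_{k-1},u_{k-1},y_k),\qquad y_k\sim q(y;\theta^*,\eta_{k-1})\,dy,
\]
where $\eta_k=(x_k,u_k)$ is the \textit{context}, $y_k$ is observed, and $dy$ is a $\sigma$-finite measure. The setting of \cite{LLZZ} corresponds to $y_k=x_k$.

Let $\fold:\R^d\to\Theta$ be reflection into the box. In each coordinate it is the even $2$-periodic function equal to the identity on $[0,1]$. Fix $N\ge2$ and a deterministic \textit{schedule} $\sigma_k\in(0,1]$. Algorithm \ref{alg:pf} contains the estimator of \cite[Algorithm 1]{LLZZ}. The noise law and the resampling rule are not specified there. We take reflected Gaussian noise and allow every unbiased rule.

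\begin{algorithm}[ht]
\caption{Particle-based Bayesian Control}\label{alg:pf}
Draw $\theta_0^1,\dots,\theta_0^N$ independently and uniformly from $\Theta$, and choose $u_0$\;
\For{$k=1,2,\dots$}{
Set $\vartheta_k^j=\fold(\theta_{k-1}^j+\sigma_k\xi_k^j)$, with fresh independent $\xi_k^j\sim\mathcal N(0,I_d)$\;
Observe $y_k$ and form the normalized weights $w_k^j\propto q(y_k;\vartheta_k^j,\eta_{k-1})$\;
Resample by an unbiased rule to obtain $\theta_k^1,\dots,\theta_k^N$\;
Choose $u_k$ by any causal feedback law\;
}
\end{algorithm}

Let $\cF_k$ be the information up to and including $u_k$, and let $\cG_k$ be generated by $\cF_{k-1}$ and the $\xi_k^j$. Given $\cG_k$, the observation $y_k$ has density $q(\cdot;\theta^*,\eta_{k-1})$. We write $\vartheta_k$ and $\theta_k$ for the two clouds, $\pi_k^-$ and $\pi_k$ for their empirical measures, and
\[
e_k=\min_j|\vartheta_k^j-\theta^*|,\qquad D_k=\diam\vartheta_k .
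\]
Resampling creates no new positions. Thus every particle of $\theta_k$ is at distance at least $e_k$ from $\theta^*$, and $\diam\theta_k\le D_k$.

\begin{assumption}[Regularity]\label{as:reg}
The densities are positive, and there is a function $\Lambda(y,\eta)\ge0$ such that
\begin{equation}\label{eq:lip}
|\log q(y;\theta,\eta)-\log q(y;\theta',\eta)|\le\Lambda(y,\eta)\,|\theta-\theta'|.
\end{equation}
For each $m>0$ there is a constant $K_m$ such that
\begin{equation}\label{eq:tail}
\int e^{m\Lambda(y,\eta)}|Z(y)|\,dy\le K_m\int|Z(y)|\,dy
\end{equation}
for every $\eta$ and every linear combination $Z$ of at most $N$ of the densities $q(\cdot;\theta,\eta)$.
\end{assumption}

Inequality \eqref{eq:tail} is automatic when $\Lambda$ is bounded. It also covers Gaussian noise.

\begin{proposition}[Gaussian Models]\label{prop:gauss}
Let $q(\cdot;\theta,\eta)$ be the density of $\mathcal N(m(\theta,\eta),\Sigma(\eta))$. If $\theta\mapsto\Sigma(\eta)^{-1/2}m(\theta,\eta)$ is Lipschitz uniformly in $\eta$, then Assumption \ref{as:reg} holds.
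\end{proposition}
\begin{proof}
See Appendix \ref{app:gauss}.
\end{proof}

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $N$, $d$ and the data in the assumptions in force. They do not depend on time, on the schedule or on the feedback law.

\section{Particle Learning and Consistency}\label{sec:learning}

\subsection{A Limit for Every Unbiased Rule}

\begin{definition}[Consistency]
The estimator is \textbf{consistent} if $\max_j|\theta_n^j-\theta^*|\to0$ in probability, and \textbf{strongly consistent} if this holds almost surely.
\end{definition}

Since $N$ is fixed, this is the same as convergence of $\pi_n$ to the point mass at $\theta^*$.

\begin{theorem}[Fourth-Root Limit]\label{thm:lower}
Suppose Assumption \ref{as:reg} holds. For every unbiased rule, schedule and feedback law:
\begin{itemize}
\item[(i)] For all $n\ge1$ and $\varepsilon\in(0,1)$,
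\[
\Prob\big(e_n\le\varepsilon n^{-1/4}\big)\le\frac{C}{\log(1/\varepsilon)} .
\]
\item[(ii)] Consistency requires $\sigma_k\to0$.
\item[(iii)] For a nonincreasing schedule, consistency also requires $\sum_k\sigma_k^{4/3}=\infty$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

\noindent\textbf{Remark.} Part (i) concerns the best particle at each fixed time. It therefore also applies to schedules tuned to the horizon $n$, to rules that sort the particles, and to inputs chosen only for identification.

\subsection{Attaining the Limit}

\begin{assumption}[Uniform Excitation]\label{as:exc}
For all $\theta,\theta'$ and all contexts that can occur,
\[
\int|q(y;\theta,\eta)-q(y;\theta',\eta)|\,dy\ge c|\theta-\theta'| .
\]
\end{assumption}

\begin{assumption}[Unimodality]\label{as:uni}
The function $\log q$ is $C^2$ in $\theta$, with Hessian norm at most $\Lambda$. There is a function $U\in C^2(\Theta)$ such that:
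\begin{itemize}
\item[(i)] $U(\theta^*)=0$ and $c|\theta-\theta^*|^2\le U(\theta)\le C|\nabla U(\theta)|^2$;
\item[(ii)] the outward normal derivative of $U$ is nonnegative on each face of $\Theta$;
\item[(iii)] $\int q(y;\theta^*,\eta)\nabla_\theta\log q(y;\theta,\eta)\,dy=-\kappa(\theta,\eta)\nabla U(\theta)$, with a scalar $\kappa(\theta,\eta)\ge c$.
\end{itemize}
\end{assumption}

All three assumptions hold, with $U=\frac12|\theta-\theta^*|^2$, for $y\sim\mathcal N(m(\eta)+M(\eta)\theta,I)$ when $M^{\mathsf T}M=\kappa(\eta)I$ and $c\le\kappa\le C$. For $d=1$ this only asks that the regressor be bounded above and away from zero. For $d>1$, condition (iii) restricts how the context enters. If the law of $y$ does not depend on the context, (iii) holds with $U$ equal to the Kullback--Leibler divergence.

\begin{theorem}[Exact Consistency Conditions]\label{thm:upper}
Suppose Assumptions \ref{as:reg}, \ref{as:exc} and \ref{as:uni} hold, the rule is lazy, and the schedule is nonincreasing. For every $N\ge2$ and every feedback law:
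\begin{itemize}
\item[(i)] The estimator is consistent if and only if $\sigma_k\to0$ and $\sum_k\sigma_k^{4/3}=\infty$.
\item[(ii)] If these conditions hold and $\sum_k\sigma_k^2<\infty$, it is strongly consistent.
\item[(iii)] If $\sigma_k=\min\{1,\bar\sigma k^{-3/4}\}$ with $\bar\sigma$ large enough, then $\E\max_j|\theta_n^j-\theta^*|^2=O(n^{-1/2})$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix \ref{app:upper}.
\end{proof}

\noindent\textbf{Remark.} Under these assumptions, $n^{-1/4}$ is the exact optimal rate over all unbiased rules and all schedules. With a lazy rule, the schedule $k^{-a}$ is consistent precisely for $0<a\le3/4$. Faster decay brings the ideal filter closer to the true posterior, but it makes the particle filter inconsistent for every $N$.

\section{Risk-averse MPC and Stability}\label{sec:mpc}

\subsection{Ambiguity Set}

The construction in \cite{LLZZ} assumes that the credible sets contain $\theta^*$. A set formed from empirical quantiles of the particles, at any credible level, lies in the smallest coordinate box $\mathcal H_n$ containing the cloud $\theta_n$.

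\begin{theorem}[Loss of Coverage]\label{thm:cover}
Suppose Assumptions \ref{as:reg} and \ref{as:exc} hold, and the schedule is nonincreasing with limit zero. For every unbiased rule and every feedback law, $D_n/e_n\to0$ in probability. In particular,
\[
\Prob(\theta^*\in\mathcal H_n)\to0 .
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:cover}.
\end{proof}

\noindent\textbf{Remark.} The conclusion holds even when the estimator is strongly consistent, because the cloud shrinks faster than it approaches $\theta^*$. Under these assumptions the fourth-root limit also applies to the particle mean and to every other point of $\mathcal H_n$.

\subsection{Stability of the Closed Loop}

Learning matters for stability when some wrong parameter leads to a destabilizing controller. We express this by a drift condition that allows the controller to have memory, as the nested ambiguity sets of \cite{LLZZ} do.

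\begin{assumption}[A Destabilizing Parameter]\label{as:bad}
There are an open ball $\mathbb B_0\subseteq\Theta$, constants $\lambda>1$ and $C_0>0$, and a function $0\le V(x)\le|x|$ with $V(x_0)>0$, with the following property. Whenever all particles of $\theta_0,\dots,\theta_{k-1}$ lie in $\mathbb B_0$,
\[
\E[V(x_k)\mid\cF_{k-1}]\ge\lambda V(x_{k-1}),\qquad
\E[V(x_k)\Lambda(y_k,\eta_{k-1})\mid\cF_{k-1}]\le C_0V(x_{k-1}).
\]
\end{assumption}

\begin{theorem}[Consistency Excludes Mean Stability]\label{thm:stab}
Suppose \eqref{eq:lip} and Assumption \ref{as:bad} hold. For every unbiased rule and every schedule,
\[
\E|x_n|\ge c\,V(x_0)\Big(\frac{1+\lambda}{2}\Big)^{n}\exp\Big(-C_1N^4\sum_{k=1}^n\sigma_k^2\Big),
\]
where $C_1$ depends only on $d$, $\lambda$, $C_0$ and $\mathbb B_0$. Consequently:
\begin{itemize}
\item[(i)] If the estimator is consistent, then $\E|x_n|$ grows exponentially, and the closed loop is not RAAS.
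\item[(ii)] If $\sup_n\E|x_n|<\infty$, then $\liminf_n n^{-1}\sum_{k\le n}\sigma_k^2\ge C_1^{-1}N^{-4}\log\frac{1+\lambda}{2}$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix \ref{app:stab}.
\end{proof}

The growth can come entirely from rare trajectories, which are the ones a risk-averse criterion is meant to control. Typical trajectories may still converge.

\begin{proposition}[Almost Sure Convergence]\label{prop:as}
Let the estimator be strongly consistent. Suppose there are a finite function $W(x)\ge|x|$, a constant $\lambda'\in(0,1)$ and a neighborhood of $\theta^*$ such that $\E[W(x_k)\mid\cF_{k-1}]\le\lambda'W(x_{k-1})$ whenever the cloud $\theta_{k-1}$ lies in that neighborhood. Then $x_k\to0$ exponentially fast, almost surely.
\end{proposition}
\begin{proof}
Fix $s$, and let $I_k$ indicate that $\theta_s,\dots,\theta_{k-1}$ lie in the neighborhood. Conditionally on $\cF_s$, the sequence $(\lambda')^{-k}W(x_k)I_k$, $k\ge s$, is a nonnegative supermartingale, so it is almost surely bounded. Almost surely there is an $s$ for which all $I_k=1$.
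\end{proof}

\section{Example}\label{sec:example}

\noindent\textbf{System and Controller.}
Let $x_k=y_kx_{k-1}+u_{k-1}$, with $x_0\ne0$, independent $y_k\sim\mathcal N(3\theta^*,s^2)$, $\theta^*\in[0,1]$ and $0<s\le1/2$. The coefficient $y_k$ can be read from the states. Assumptions \ref{as:reg}, \ref{as:exc} and \ref{as:uni} hold. One-step risk-averse MPC minimizes the worst value of $\E|x_{k+1}|$ over an equal-tail credible interval of a fixed level in $(0,1)$. It gives $u_k=-3\mu_kx_k$, where $\mu_k$ is the midpoint of that interval. Hence
\begin{equation}\label{eq:ex}
\begin{aligned}
\E[|x_{k+1}|\mid\cF_k]&\le0.8\,|x_k| &&\text{if }|\mu_k-\theta^*|\le0.1,\\
\E[|x_{k+1}|\mid\cF_k]&\ge1.2\,|x_k| &&\text{if }|\mu_k-\theta^*|\ge0.4 .
\end{aligned}
\end{equation}

\noindent\textbf{Exact Posterior.}
Let $\bar y_k$ be the sample mean. With a uniform prior, the posterior is $\mathcal N(\bar y_k/3,s^2/(9k))$ truncated to $[0,1]$. Its second moment about its mode is at most $s^2/(9k)$, and it contracts at rate $k^{-1/2}$. For small $s$, Chebyshev's inequality places $\mu_k$ within $0.05$ of the mode for all $k\ge1$. Therefore
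\[
\Prob(|\mu_k-\theta^*|>0.1)\le2e^{-k/(100s^2)} .
\]
Also $\E x_k^2\le10^kx_0^2$. Decompose according to the last $k<n$ with $|\mu_k-\theta^*|>0.1$, taking $k=0$ if there is none. By \eqref{eq:ex} and the Cauchy--Schwarz inequality,
\[
\E|x_n|\le\sqrt2\,|x_0|\sum_{k=0}^{n-1}0.8^{\,n-1-k}\,10^{(k+1)/2}e^{-k/(200s^2)}\le C\,0.8^{\,n}|x_0|
\]
for small $s$. The exact Bayesian controller is then both consistent and exponentially mean stable.

\noindent\textbf{Particles.}
Some open subinterval of $[0,1]$ is at distance at least $0.4$ from $\theta^*$, so Assumption \ref{as:bad} holds with $V(x)=|x|$. Take any $N\ge2$, systematic resampling, and the schedule of Theorem \ref{thm:upper}(iii). The estimator is strongly consistent with exact rate $n^{-1/4}$, and $x_n\to0$ almost surely. However, the coverage of the credible interval tends to zero, and $\E|x_n|\to\infty$ exponentially fast. No other unbiased rule or deterministic schedule restores mean stability while keeping consistency.

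\section{Conclusion and Future Work}\label{sec:conclusion}

For regular likelihoods and deterministic Gaussian jitter, unbiased resampling to equal weights at every step limits a fixed number of particles to the rate $n^{-1/4}$. The limit is attained under uniform excitation and unimodality. When a destabilizing parameter exists, the same estimator cannot provide both consistency and mean stability.

The results do not cover filters that carry weights between resampling times, jitter that depends on the data, or time averages of the particles. These are natural places to look for a constant-cost controller with both guarantees. The constant in Theorem \ref{thm:lower} is also left unoptimized in $N$, and attainment of the rate for general closed loops with vector parameters remains open.

\appendices

\section{Proof of Proposition \ref{prop:gauss} (Gaussian Models)}\label{app:gauss}

After an affine change of $y$ depending on $\eta$, the model is $\mathcal N(a(\theta),I)$, with $a$ uniformly Lipschitz and $|a|\le C$. Thus \eqref{eq:lip} holds with $\Lambda=C(1+|y|)$. A combination of $N$ densities has the form $Z=\phi P$, where $\phi$ is the standard Gaussian density and $P(y)=\sum_{i\le N}c_ie^{a_i\cdot y}$.

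We use a classical Tur\'an-type bound, which has a short proof. In one variable, $P$ solves $\prod_i(\frac{d}{dt}-a_i)P=0$. The quantity $\int_0^1|P|$ is continuous and positive on the compact set of bounded roots and unit initial data. Hence the initial data of any solution have norm at most $C\int_0^1|P|$. Gr\"onwall's inequality then gives $|P(t)|\le Ce^{C|t|}\int_0^1|P|$.

Applying this to one coordinate at a time, with $Q$ the unit cube, gives
\[
|P(y)|\le Ce^{C|y|}\int_Q|P|\le Ce^{C|y|}\int|Z| .
\]
Multiplying by $\phi e^{m\Lambda}$ and integrating proves \eqref{eq:tail}. \qed

\section{Proof of Theorem \ref{thm:lower} (Fourth-Root Limit)}\label{app:lower}

We introduce a quantity $a_k$ that measures how far reweighting moves the cloud. We bound its sum by a potential, and then show that concentration near $\theta^*$ requires this sum to be large.

Fix a step $k$ and omit the index. Put $q_j=q(\cdot;\vartheta^j,\eta_{k-1})$, $q_*=q(\cdot;\theta^*,\eta_{k-1})$, and
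\[
\hat q=\frac1N\sum_jq_j,\qquad L=\frac{q_*}{\hat q},\qquad Z_j=\frac{q_j-\hat q}{N},\qquad Z_A=\sum_{j\in A}Z_j .
\]
Then $w^j-1/N=Z_j/\hat q$, $\sum_jZ_j=0$, $\int Z_j\,dy=0$, and $e^{-\sqrt d\Lambda}\le L\le e^{\sqrt d\Lambda}$. By unbiasedness, for any function $\psi$,
\begin{equation}\label{eq:sel}
\E[\pi_k(\psi)\mid\cG_k]=\pi_k^-(\psi)+\int L\sum_j\psi(\vartheta^j)Z_j\,dy .
\end{equation}

Let $dv$ be the uniform probability on the unit sphere, and let $\|\cdot\|$ be the $L^1(dy)$ norm. For $\ell\in\R$ put $A(v,\ell)=\{j:v\cdot\vartheta^j>\ell\}$. Define
\[
\omega(y)=\iint|Z_{A(v,\ell)}(y)|\,d\ell\,dv,\qquad a_k=\int\omega\,dy,\qquad b_k=\sum_j\|Z_j\| .
\]
The ratio $\omega/\hat q$ is the sliced Wasserstein distance between the weighted and unweighted clouds. By \eqref{eq:tail},
\begin{equation}\label{eq:omega}
\int e^{m\Lambda}\omega\,dy\le K_ma_k .
\end{equation}

\begin{lemma}[Size of a Bayes Step]\label{lem:step}
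If $|\psi_i-\psi_j|\le M|\vartheta^i-\vartheta^j|$ for all $i,j$, then $|\sum_j\psi_jZ_j(y)|\le CM\omega(y)$. Moreover,
\begin{equation}\label{eq:pinsker}
\frac{(\sum_j|Z_j|)^2}{\hat q}\le C\Lambda\omega,\qquad b_k^2\le Ca_k .
\end{equation}
\end{lemma}
\begin{proof}
We select good directions, as is common for sliced distances on finite sets \cite{CCO}. For small $c$, a union bound shows that the directions satisfying $|v\cdot(\vartheta^i-\vartheta^j)|\ge c|\vartheta^i-\vartheta^j|$ for all $i,j$ have measure at least $1/2$. For such a $v$, order the particles by $v\cdot\vartheta^j$. Summation by parts gives
\[
\Big|\sum_j\psi_jZ_j\Big|=\Big|\sum_{j<N}(\psi_{j+1}-\psi_j)Z_{\{j+1,\dots,N\}}\Big|\le\frac Mc\int|Z_{A(v,\ell)}|\,d\ell .
\]
Averaging over these directions proves the first claim.

Pinsker's inequality, applied in both directions, gives
\[
\Big(\sum_j|w^j-1/N|\Big)^2\le\sum_j(w^j-1/N)\log(Nw^j)=\frac1{\hat q}\sum_jZ_j\log q_j .
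\]
The first claim with $\psi_j=\log q_j(y)$ yields the first inequality in \eqref{eq:pinsker}. The second follows from $b_k^2\le\int(\sum_j|Z_j|)^2/\hat q\,dy$ and \eqref{eq:omega}.
\end{proof}

\begin{lemma}[Diversity Potential]\label{lem:pot}
For $r\in(0,1]$ there is a smooth function $\Psi_r\ge0$ on $(\R^d)^N$, unchanged when its arguments are permuted or replaced by their images under $\fold$, such that:
\begin{itemize}
\item[(i)] $c\diam z-Cr\le\Psi_r(z)\le C(\diam z+r)$ for $z\in\Theta^N$;
\item[(ii)] $|\nabla\Psi_r|\le C$, $|\nabla^2\Psi_r|\le C/r$ and $|\partial_r\Psi_r|\le C$;
\item[(iii)] $\E[\Psi_r(\vartheta_{k+1})\mid\cF_k]\le\Psi_r(\theta_k)+C\sigma_{k+1}^2/r$;
\item[(iv)] $\E[\Psi_r(\theta_k)\mid\cG_k]\le\Psi_r(\vartheta_k)-ca_k+Cr^2$.
\end{itemize}
\end{lemma}
\begin{proof}
\textbf{Construction.} Let $\fold_r$ be the convolution of $\fold$ with a smooth probability density that is even in each coordinate, scaled to have support in the ball of radius $r$. Then $\fold_r$ takes values in $\Theta$ and is $1$-Lipschitz both in its argument and in $r$. Furthermore,
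\[
\fold_r\circ\fold=\fold_r,\qquad|\fold_r-\fold|\le r,\qquad|\nabla^2\fold_r|\le C/r .
\]
Let $H$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. Put $K=K_{\sqrt d}$, and choose $\alpha$ with $e^{\alpha/N}=2(1+4K^2)$. Define
\[
\chi(x)=\cosh\frac\alpha2-\cosh\Big(\alpha\big(x-\tfrac12\big)\Big),\qquad
X_{v,\ell}(z)=\frac1N\sum_jH\Big(\frac{v\cdot\fold_r(z^j)-\ell}{r}\Big),
\]
\[
\Psi_r(z)=\iint\chi(X_{v,\ell}(z))\,d\ell\,dv .
\]
The function $\chi$ is concave, vanishes at $0$ and $1$, and is positive in between. Its exponential shape comes from the gambler's ruin problem.

For $z\in\Theta^N$, call $(v,\ell)$ \textit{clear} if $|v\cdot z^j-\ell|\ge2r$ for all $j$. For a clear pair, $X_{v,\ell}$ is the fraction of particles with $v\cdot z^j>\ell$. For each $v$, the remaining levels have length at most $4Nr$.

\textbf{Properties (i)--(iii).} The integrand is bounded, and it vanishes unless $\ell$ is within $2r$ of the range of the projections. It is at least $\chi(1/N)$ at clear levels inside that range. This proves (i). For each $v$, the derivatives of $X_{v,\ell}$ vanish outside a set of levels of length $2Nr$. Its first derivatives in $z$ and $r$ are $O(1/r)$, and its second derivatives in $z$ are $O(1/r^2)$. This proves (ii). Invariance under $\fold$ and Taylor's formula give (iii).

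\textbf{Property (iv).} All expectations are conditional on $\cG_k$. Let $(v,\ell)$ be clear for $\vartheta_k$, and put $A=A(v,\ell)$ and $x=|A|/N$. Resampling replaces $x$ by $x+\Delta/N$, where $\Delta=\sum_{j\in A}(\nu^j-1)$ is an integer whose mean given $y_k$ is $NZ_A/\hat q$. We claim that
\begin{equation}\label{eq:clear}
\E\chi(x+\Delta/N)-\chi(x)\le-c\|Z_A\| .
\end{equation}
If $x\in\{0,1\}$, both sides vanish. Otherwise, replacing $A$ by its complement if necessary, assume $0<x\le1/2$.

Since $\int(Z_A)_-=\|Z_A\|/2$, the Cauchy--Schwarz inequality and \eqref{eq:tail} give
\[
\int e^{-\sqrt d\Lambda}(Z_A)_-\,dy\ge\frac{\|Z_A\|}{4K} .
\]
Jensen's inequality and the bounds on $L$ now yield
\[
\E\Delta_-\ge\frac{N\|Z_A\|}{4K},\qquad|\E\Delta|\le NK\|Z_A\| .
\]
Hence $\E\Delta_+\le(1+4K^2)\,\E\Delta_-$.

Put $s_+=\chi(x+1/N)-\chi(x)$ and $s_-=\chi(x)-\chi(x-1/N)$. Explicitly,
\[
s_\pm=2\sinh\Big(\frac{\alpha}{2N}\Big)\sinh\Big(\alpha\Big(\frac12-x\mp\frac1{2N}\Big)\Big).
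\]
Thus $s_-\ge c$. Also $s_+\le e^{-\alpha/N}s_-$, because $\sinh(t-h)\le e^{-h}\sinh t$ for $h\ge0$. As $\chi$ is concave and $\Delta$ is an integer,
\[
\E\chi(x+\Delta/N)-\chi(x)\le s_+\E\Delta_+-s_-\E\Delta_-\le-\tfrac12s_-\E\Delta_- .
\]
This proves \eqref{eq:clear}.

For a pair that is not clear, concavity and \eqref{eq:sel} bound the expected increment of $\chi(X_{v,\ell})$ by $Cb_k$. Also $\|Z_A\|\le b_k$. Integrating over all pairs bounds the expected increment of $\Psi_r$ by $-ca_k+Crb_k$. Finally, \eqref{eq:pinsker} gives $Crb_k\le ca_k/2+C'r^2$.
\end{proof}

\begin{lemma}[Window Bound]\label{lem:window}
Let $1\le t\le n$ and $\tau\in(0,1]$. Suppose that $t=1$ or $\sum_{k=t}^n\sigma_k^2\ge\tau$. For deterministic numbers $1\ge r_t\ge\dots\ge r_n>0$, put
\[
B=1+\sum_{k=t}^nr_k^2+\sum_{k=t+1}^n\frac{\sigma_k^2}{r_k} .
\]
Then $\Prob(e_n\le\varepsilon\sqrt\tau)\le CB/\log(1/\varepsilon)$ for all $\varepsilon\in(0,1)$.
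\end{lemma}
\begin{proof}
\textbf{Total movement.} At step $k$, apply Lemma \ref{lem:pot}(iv) with $r_k$, change $r_k$ to $r_{k+1}$, and apply (iii). The changes of $r$ cost at most $C$ in total, and $0\le\Psi_r\le C$. Summing gives
\begin{equation}\label{eq:budget}
\E\sum_{k=t}^na_k\le CB .
\end{equation}

\textbf{A test function.} Let $p_s(\theta)$ be the transition density from $\theta$ to $\theta^*$ at time $s$ of Brownian motion reflected in $\Theta$. Then $\int_\Theta p_s=1$ and $\E p_s(\fold(\theta+\sigma\xi))=p_{s+\sigma^2}(\theta)$. Write $\rho=|\theta-\theta^*|$ and $\bar s=\min\{s,1\}$. The standard bounds are
\begin{equation}\label{eq:heat}
p_s\ge c\,\bar s^{-d/2}e^{-\rho^2/(2\bar s)},\qquad
p_s+\rho|\nabla p_s|\le C\,\bar s^{-d/2}e^{-\rho^2/(4\bar s)} .
\end{equation}
For $s\le1$, they follow by writing $p_s$ as a sum of Gaussians centered at the mirror images of $\theta^*$, all at distance at least $\rho$ from $\theta$. For $s\ge1$, they follow from the semigroup property and the cosine expansion.

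For $h\ge0$ define
\[
\varphi_h(\theta)=\int_0^1s^{d/2-5/4}\,p_{s+h}(\theta)\,ds .
\]
With $m=\min\{1,h+\rho^2\}$, we have
\begin{equation}\label{eq:phi}
\varphi_h\ge cm^{-1/4},\qquad\varphi_h+\rho|\nabla\varphi_h|\le Cm^{-1/4},\qquad\int_\Theta\varphi_h\le C .
\end{equation}
For the lower bound, integrate over $s\in[m/2,m]$, where $p_{s+h}\ge cm^{-d/2}$. For the upper bound, the last expression in \eqref{eq:heat}, at time $s+h$, is at most $Cm^{-d/2}$ for $s\le m$ and at most $Cs^{-d/2}$ for $m\le s\le1$.

\textbf{Growth of the test function.} Put $h_k=\sum_{i=k+1}^n\sigma_i^2$ and $F_k=\pi_k^-(\varphi_{h_k})$. Fix $k<n$ and let $\psi_j=\varphi_{h_k}(\vartheta_k^j)$. The semigroup property, \eqref{eq:sel} and $\int Z_j\,dy=0$ give
\begin{equation}\label{eq:Fstep}
\E[F_{k+1}\mid\cG_k]=F_k+\int(L-1)\sum_j\psi_jZ_j\,dy .
\end{equation}

Let particle $i$ be nearest to $\theta^*$. Its distance $e_k$ is almost surely positive, and $F_k\ge\psi_i/N$. By \eqref{eq:phi}, we have $\varphi_{h_k}\le CF_k$ and $|\nabla\varphi_{h_k}|\le CF_k/e_k$ at all points at distance at least $e_k/2$ from $\theta^*$. It follows that
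\[
0\le\psi_j\le CF_k,\qquad|\psi_j-\psi_{j'}|\le\frac{CF_k}{e_k}\,|\vartheta^j-\vartheta^{j'}| .
\]
For the second inequality, integrate along the segment if its length is below $e_k/2$, and use the first inequality otherwise.

Now split
\[
L-1=\frac{q_*-q_i}{\hat q}+\frac{NZ_i}{\hat q},\qquad
\frac{|q_*-q_i|}{\hat q}\le N(e^{\Lambda e_k}-1)\le Ne_k\,e^{\sqrt d\Lambda} .
\]
By Lemma \ref{lem:step}, the first term contributes at most $CF_ke^{\sqrt d\Lambda}\omega$ to the integrand in \eqref{eq:Fstep}. The second contributes at most $CF_k(\sum_j|Z_j|)^2/\hat q\le CF_k\Lambda\omega$. By \eqref{eq:omega}, there is a constant $C_2$ with
\[
\E[F_{k+1}\mid\cG_k]\le(1+C_2a_k)F_k .
\]

\textbf{Conclusion.} The sequence $F_k\exp(-C_2\sum_{i=t}^{k-1}a_i)$, $t\le k\le n$, is a nonnegative supermartingale. Its initial mean is $\E\pi_{t-1}(\varphi_{h_{t-1}})\le C\tau^{-1/4}$. This follows from \eqref{eq:phi}, using $h_{t-1}\ge\tau$ or, when $t=1$, the uniform initialization. On the event $\{e_n\le\varepsilon\sqrt\tau\}$ we have $F_n\ge c\varepsilon^{-1/2}\tau^{-1/4}$. Markov's inequality and \eqref{eq:budget} therefore give, for every $M>0$,
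\[
\Prob(e_n\le\varepsilon\sqrt\tau)\le\frac{CB}{M}+Ce^{C_2M}\varepsilon^{1/2} .
\]
Take $M=\log(1/\varepsilon)/(4C_2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
For (i), take $\tau=r_k=n^{-1/2}$. Let $t$ be the largest index with $\sum_{k=t}^n\sigma_k^2\ge\tau$, or $t=1$ if there is none. Then $\sum_{k=t+1}^n\sigma_k^2<\tau$, so Lemma \ref{lem:window} applies with $B\le3$.

For (ii), each $\vartheta_n^j$ has conditional density at most $C\sigma_n^{-d}$. Hence
\begin{equation}\label{eq:vanish}
\Prob(e_n\le\varepsilon)\le C(\varepsilon/\sigma_n)^d .
\end{equation}
Under consistency the left side tends to one for each $\varepsilon>0$, which forces $\sigma_n\to0$.

For (iii), suppose $\sum_k\sigma_k^{4/3}<\infty$. Take $t=1$, $\tau=1$ and $r_k=\sigma_k^{2/3}$. Then $B$ is bounded in $n$, so for small $\varepsilon$ we have $\Prob(e_n\le\varepsilon)\le1/2$ for every $n$.
\end{proof}

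\section{Proof of Theorem \ref{thm:upper} (Exact Consistency Conditions)}\label{app:upper}

Write $\delta_k=\sigma_k^{2/3}$. We start with an elementary recursion.

\begin{lemma}\label{lem:rec}
Let $m\in\{1,2\}$ and $\delta\in(0,1]$. If $0\le z_k\le C$ and $z_{k+1}\le z_k-cz_k^{1+1/m}+C\delta^{m+1}$ for $k\ge s$, then $z_n\le C'\big(\delta+\frac1{n-s+1}\big)^m$ for all $n\ge s$.
\end{lemma}
\begin{proof}
Choose $M$ with $cM^{1+1/m}=2C$. While $z_k\ge M\delta^m$, the sequence decreases and $z_k^{-1/m}$ increases by at least $c/(2m)$ per step. After falling below $M\delta^m$, it never exceeds $(M+C)\delta^m$.
\end{proof}

Assumption \ref{as:exc} gives $b_k\ge cD_k$, so \eqref{eq:pinsker} implies
\begin{equation}\label{eq:aD}
a_k\ge cD_k^2 .
\end{equation}
Let $J_k$ indicate that $\nu\ne(1,\dots,1)$ at step $k$. Since $|Nw^j-1|\le D_ke^{\sqrt d\Lambda}$, laziness gives
\begin{equation}\label{eq:event}
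\E[J_k\mid\cG_k]\le CD_k .
\end{equation}

\begin{lemma}[Width of the Cloud]\label{lem:width}
There are $\cG_k$-measurable variables $Y_k$ with $(D_k+\delta_k)/4\le Y_k\le C(D_k+\delta_k)$ and
\begin{equation}\label{eq:Y}
\E[Y_{k+1}^2\mid\cG_k]\le Y_k^2-cY_k^3+C\delta_k^3 .
\end{equation}
Consequently, $\E[Y_n^2\mid\cG_s]\le C\big(\delta_s+\frac1{n-s+1}\big)^2$ for $n\ge s$.
\end{lemma}
\begin{proof}
Let $\gamma\in(0,1)$, and choose an even integer $p$ with $(N^2+1)^{1/p}\le1+\gamma^2$. With $d_{ij}=|\fold_r(z^i)-\fold_r(z^j)|$, put
\[
M_r=\max\{r,\max_{i,j}d_{ij}\},\qquad
\Xi_r=\Big(r^p+\sum_{i,j}d_{ij}^p\Big)^{1/p},\qquad
Y^{(r)}=\Xi_r+\gamma\Psi_r+C_3r .
\]
On $\Theta^N$,
\[
(\diam z+r)/4\le M_r\le\diam z+r,\qquad M_r\le\Xi_r\le(1+\gamma^2)M_r .
\]
The function $\Xi_r$ satisfies the derivative bounds of Lemma \ref{lem:pot}(ii), with constants depending on $p$. We choose $C_3\ge0$ so that $Y^{(r)}$ is nondecreasing in $r$, and set $Y_k=Y^{(\delta_k)}(\vartheta_k)$.

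Fix $k$, and write $r=\delta_k$, $D=D_k$ and $Y=Y_k$. Resampling cannot increase $M_r$. Hence $0\le Y^{(r)}(\theta_k)\le Y+\Delta$, where
\[
\Delta=\gamma^2(D+r)J_k+\gamma\big(\Psi_r(\theta_k)-\Psi_r(\vartheta_k)\big),\qquad|\Delta|\le C\gamma(D+r)J_k .
\]
Lemma \ref{lem:pot}(iv), \eqref{eq:aD} and \eqref{eq:event} give, with constants independent of $\gamma$,
\[
\E[2Y\Delta+\Delta^2\mid\cG_k]\le Y\big(C\gamma^2(D+r)D-c\gamma D^2+C\gamma r^2\big).
\]
Fix $\gamma$ small. The right side is then at most $-cY^3+CYr^2$.

The Hessian of $(Y^{(r)})^2$ is at most $CY^{(r)}/r$, and $Y^{(r)}$ is Lipschitz. Also $\sigma_{k+1}^2\le r^3$ and $Y^{(r)}(\theta_k)\le CY$. The next jitter therefore adds at most $CYr^2$ in expectation. Lowering $r$ to $\delta_{k+1}$ adds nothing. Young's inequality now gives \eqref{eq:Y}. The last claim follows from Jensen's inequality and Lemma \ref{lem:rec}.
\end{proof}

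\begin{proof}[Proof of Theorem \ref{thm:upper}]
Necessity in (i) is part of Theorem \ref{thm:lower}. Assume from now on that $\delta_k\to0$ and $\sum_k\delta_k^2=\infty$. Put
\[
F_k=\pi_k^-(U),\qquad\Gamma_k=\big(U(\vartheta_k^1)-U(\vartheta_k^2)\big)^2 .
\]

\textbf{Descent property.} Let $\bar\vartheta$ be the mean of the cloud $\vartheta_k$. Apply Taylor's formula in $t\in[0,1]$ to the weights of the cloud $\bar\vartheta+t(\vartheta_k^j-\bar\vartheta)$. This gives
\[
Nw^j-1=\nabla_\theta\log q(y;\bar\vartheta,\eta_{k-1})\cdot(\vartheta_k^j-\bar\vartheta)+O\big((1+\Lambda)^2D_k^2\big).
\]
Multiply by $(U(\vartheta_k^j)-U(\bar\vartheta))/N$, sum over $j$, and integrate against $q_*$. Assumption \ref{as:uni}(iii) and the bound $|\kappa\nabla U|\le\int q_*\Lambda\,dy\le C$ yield
\[
\E[\pi_k(U)\mid\cG_k]-F_k\le-\frac\kappa N\sum_j\big(\nabla U(\bar\vartheta)\cdot(\vartheta_k^j-\bar\vartheta)\big)^2+CD_k^3\le-c\Gamma_k+CD_k^3 .
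\]
It\^o's formula for reflected Brownian motion and Assumption \ref{as:uni}(ii) give $\E U(\fold(\theta+\sigma\xi))\le U(\theta)+C\sigma^2$. Set $\Phi_k=F_k+C_4Y_k^2$, with $C_4$ large enough for \eqref{eq:Y} to absorb the term $CD_k^3$. Then
\begin{equation}\label{eq:descent}
\E[\Phi_{k+1}\mid\cG_k]\le\Phi_k-c\Gamma_k+C\delta_k^3 .
\end{equation}

\textbf{Regular times.} Given $k$, write $\delta=\delta_k$ and $T=\lceil1/\delta\rceil$. Call $k$ \textit{regular} if $k>3T$ and $\delta_{k-3T}\le2\delta$. The times with $\delta_k\in(2^{-l-1},2^{-l}]$ form an interval, and only its first $C2^l$ elements can be irregular. Therefore
\begin{equation}\label{eq:irreg}
\sum_{k\text{ irregular}}\delta_k^2<\infty .
\end{equation}
Let $k$ be regular and large, and put $s=k-2T$. By Lemma \ref{lem:width},
\begin{equation}\label{eq:local}
\E Y_i^2\le C\delta^2\quad(s\le i\le k),\qquad
\E[Y_i^2\mid\cG_s]\le C\delta^2\quad(k-T\le i\le k).
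\end{equation}

We next show that
\begin{equation}\label{eq:slow}
\E|F_i-F_s|\le C\delta\qquad(s\le i\le k).
\end{equation}
Replacing $U$ by $U\circ\fold_\delta$ changes each $F_i$ by at most $C\delta$. For this function, a resampling step changes the empirical mean by at most $CD_iJ_i$, whose expectation is at most $C\delta^2$ by \eqref{eq:event} and \eqref{eq:local}. A jitter step contributes a martingale difference of variance at most $C\delta^3$. It also contributes a Taylor remainder of mean absolute value at most $C\delta^2$, since the Hessian is $O(1/\delta)$. Summing over at most $2T$ steps proves \eqref{eq:slow}.

\textbf{Lower bound for $\Gamma_k$.} Let $i=k-\lceil\epsilon T\rceil$, and let $E_0$ be the event $J_i=\dots=J_{k-1}=0$. By \eqref{eq:event} and \eqref{eq:local}, we can fix $\epsilon>0$ so small that $\Prob(E_0\mid\cG_s)\ge3/4$ for all large regular $k$.

Let $\zeta^1,\zeta^2$ be obtained from $\vartheta_i^1,\vartheta_i^2$ by applying the actual jitter variables of steps $i+1,\dots,k$, without resampling. On $E_0$ they equal $\vartheta_k^1,\vartheta_k^2$. Given $\cG_i$, all their coordinates are independent reflected Gaussians, with variance parameter between $\epsilon\delta^2$ and $C\delta^2$. Each coordinate therefore has density at most $C/\delta$.

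Put $g=\nabla U(\vartheta_i^1)$. Some coordinate of $g$ has size at least $|g|/\sqrt d$. So, for small $c$, the event
\[
E_1=\{|g\cdot(\zeta^1-\zeta^2)|\ge c\delta|g|\}
\]
has $\Prob(E_1\mid\cG_i)\ge1/2$. Hence $\Prob(E_0\cap E_1\mid\cG_s)\ge1/4$.

Let $Q=|\zeta^1-\vartheta_i^1|^2+|\zeta^2-\vartheta_i^1|^2$, so that $\E Q\le C\delta^2$. On $E_0\cap E_1$, Taylor's formula gives
\[
\Gamma_k\ge(c\delta|g|-CQ)_+^2\ge c^2\delta^2|g|^2-C\delta Q .
\]
Assumption \ref{as:uni}(i) gives $|g|^2\ge cU(\vartheta_i^1)\ge cF_s-C|F_i-F_s|-CD_i$. Since $F_s$ is $\cG_s$-measurable and nonnegative, \eqref{eq:local} and \eqref{eq:slow} imply
\[
\E\Gamma_k\ge c\delta^2\,\E F_s-C\delta^3\ge c\delta^2\,\E\Phi_k-C\delta^3 .
\]

\textbf{Convergence.} Together with \eqref{eq:descent}, this shows that for all large $k$,
\begin{equation}\label{eq:final}
\E\Phi_{k+1}\le\big(1-c\delta_k^2\one_{\{k\text{ regular}\}}\big)\E\Phi_k+C\delta_k^3 .
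\end{equation}
By \eqref{eq:irreg}, the contraction coefficients have infinite sum, and the errors at irregular times are summable. At regular times the error is $o(\delta_k^2)$. Hence $\E\Phi_k\to0$. Since $\max_j|\theta_k^j-\theta^*|^2\le C\Phi_k$, this proves (i).

If $\sum_k\delta_k^3=\sum_k\sigma_k^2<\infty$, then \eqref{eq:descent} makes $\Phi_k+C\sum_{i\ge k}\delta_i^3$ a nonnegative supermartingale. Thus $\Phi_k$ converges almost surely, and the limit is zero because $\E\Phi_k\to0$. This proves (ii).

For the schedule in (iii), all large $k$ are regular, $\delta_k^2=\bar\sigma^{4/3}/k$, and $\delta_{k+1}\ge(1-\frac1{2k})\delta_k$. With $c$ and $C$ as in \eqref{eq:final}, take $\bar\sigma^{4/3}\ge1/c$ and $M\ge2C/c$. If $\E\Phi_k\le M\delta_k$, then
\[
\E\Phi_{k+1}\le M\delta_k(1-c\delta_k^2/2)\le M\delta_{k+1} .
\]
Enlarging $M$ to start the induction gives $\E\Phi_n=O(n^{-1/2})$.
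\end{proof}

\section{Proof of Theorem \ref{thm:cover} (Loss of Coverage)}\label{app:cover}

Again let $\delta_k=\sigma_k^{2/3}$. Inequality \eqref{eq:aD} does not use laziness. Fix $s$, and put $z_k=\E\Psi_{\delta_s}(\vartheta_k)$. Lemma \ref{lem:pot}, \eqref{eq:aD} and Jensen's inequality give $z_{k+1}\le z_k-cz_k^2+C\delta_s^2$ for $k\ge s$. By Lemmas \ref{lem:rec} and \ref{lem:pot}(i),
\begin{equation}\label{eq:D}
\E D_n\le C\Big(\delta_s+\frac1{n-s+1}\Big)\qquad(1\le s\le n).
\end{equation}
Taking $s=\lceil n/2\rceil$ shows that $\E D_n\to0$.

For each $n$ we choose a window as follows. If $\sum_{k=1}^n\delta_k^2<3$, take $t=1$ and $\tau_n=1$. Otherwise let $t$ and $s$ be the largest indices with
\[
\sum_{k=t}^n\delta_k^2\ge3,\qquad\sum_{k=s}^n\delta_k^2\ge1,
\]
and take $\tau_n=\delta_s$. In this second case,
\[
\sum_{k=t}^n\sigma_k^2\ge\delta_s\sum_{k=t}^s\delta_k^2\ge\tau_n,\qquad(n-s+1)\delta_s^2\ge1 .
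\]

In both cases $\E D_n\le C\tau_n$, by \eqref{eq:D}. Hence $\E D_n/\sqrt{\tau_n}\le C\sqrt{\E D_n}\to0$. Also, Lemma \ref{lem:window} applies with $r_k=\delta_k$ and $B\le9$, so $\sqrt{\tau_n}/e_n$ is bounded in probability. It follows that $D_n/e_n\to0$ in probability. Finally, $\theta^*\in\mathcal H_n$ implies $e_n\le\sqrt d\,D_n$. \qed

\section{Proof of Theorem \ref{thm:stab} (Consistency Excludes Mean Stability)}\label{app:stab}

We construct a function of the cloud that vanishes outside a small destabilizing ball and whose expectation decays slowly. Let $\mathbb B_0$ have center $\theta^\circ$ and radius $\rho_0$. Let $\mathbb B$ be the concentric open ball of radius
\[
\rho=\min\Big\{\rho_0,\frac{\lambda-1}{16NC_0}\Big\} .
\]
For $z\in\mathbb B^N$ put
\[
t_j=\frac1{\rho^2-|z^j-\theta^\circ|^2},\qquad S_m=\sum_jt_j^m,\qquad G(z)=S_1^{-p},\qquad p=4N-1,
\]
and set $G=0$ elsewhere in $(\R^d)^N$. The derivatives of $G$ of order at most two are $O(S_1^{2-p})$, so they vanish at the boundary of $\mathbb B^N$. Thus $G$ is $C^2$ with compact support.

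\noindent\textbf{Jitter.} In this appendix $\Delta$ denotes the Laplacian on $(\R^d)^N$. Direct differentiation gives
\[
|\nabla S_1|^2=4\rho^2S_4-4S_3,\qquad\Delta S_1=8\rho^2S_3+(2d-8)S_2\le8\rho^2S_3+2dS_2 .
\]
Chebyshev's sum inequality gives $S_1S_m\le NS_{m+1}$. Therefore
\begin{align*}
\Delta G&=\frac{pG}{S_1^2}\Big[4N|\nabla S_1|^2-S_1\Delta S_1\Big]\\
&\ge\frac{pNG}{S_1^2}\sum_jt_j^2\big(8\rho^2t_j^2-(16+2d)t_j\big)
\ge-\frac{N^2(8+d)^2}{2\rho^2}\,G .
\end{align*}
The last step minimizes the quadratic in $t_j$ and uses $S_2\le S_1^2$. Since $\rho\ge N^{-1}\min\{\rho_0,(\lambda-1)/(16C_0)\}$, we obtain $\frac12\Delta G\ge-C_1N^4G$, with $C_1$ as in the statement. Folding the particles cannot decrease $G$, because $\fold$ is the identity on $\mathbb B$. The heat equation and Gr\"onwall's inequality now give
\begin{equation}\label{eq:Gjit}
\E[G(\vartheta_k)\mid\cF_{k-1}]\ge e^{-C_1N^4\sigma_k^2}\,G(\theta_{k-1}).
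\end{equation}

\noindent\textbf{Resampling.} Write $\Lambda_k=\Lambda(y_k,\eta_{k-1})$. If $\vartheta_k\in\mathbb B^N$, then \eqref{eq:lip} gives $Nw_k^j\le e^{2\rho\Lambda_k}$. By unbiasedness,
\[
\E[S_1(\theta_k)\mid\cG_k,y_k]\le e^{2\rho\Lambda_k}S_1(\vartheta_k).
\]
The map $S\mapsto S^{-p}$ is convex and decreasing, so
\begin{equation}\label{eq:Gres}
\E[G(\theta_k)\mid\cG_k,y_k]\ge e^{-8N\rho\Lambda_k}\,G(\vartheta_k).
\end{equation}
If $\vartheta_k\notin\mathbb B^N$, this inequality is trivial.

\noindent\textbf{Growth of the state.} Let $I_k$ indicate that $\theta_0,\dots,\theta_k\in\mathbb B^N$, and put $M_k=V(x_k)G(\theta_k)I_k$. For $k\ge1$ we have $G(\theta_k)I_k=G(\theta_k)I_{k-1}$. When $I_{k-1}=1$, Assumption \ref{as:bad} gives
\[
\E[V(x_k)e^{-8N\rho\Lambda_k}\mid\cF_{k-1}]\ge(\lambda-8N\rho C_0)V(x_{k-1})\ge\frac{1+\lambda}2\,V(x_{k-1}).
\]
Given $\cF_{k-1}$, the variables $y_k$ and $\vartheta_k$ are independent. Combining the last display with \eqref{eq:Gjit} and \eqref{eq:Gres} yields
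\[
\E[M_k\mid\cF_{k-1}]\ge\frac{1+\lambda}2\,e^{-C_1N^4\sigma_k^2}M_{k-1} .
\]
Since $M_n\le|x_n|\max G$ and $\E M_0=V(x_0)\,\E G(\theta_0)>0$, iteration proves the stated bound.

Consistency implies $\sigma_k\to0$ by \eqref{eq:vanish}, which uses no assumption on the likelihood. Then $\sum_{k\le n}\sigma_k^2=o(n)$, and (i) follows. Taking logarithms in the bound proves (ii). \qed

\end{document}
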